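# Certified Solution Surfaces of Optimal Size for OSCAR and Ordered Weighted ℓ₁ Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OSCAR selects and groups features with a penalty that has two parameters. Its generalization SLOPE has one parameter for each of the $d$ features. The approximate path algorithm of Gu, Liu and Huang follows a single ray of OSCAR parameters and gives no bound on its number of pieces. We certify a relative duality gap $\varepsilon$ in all directions at once and determine the cost of doing so. For OSCAR, $\Theta(1/\varepsilon)$ affine pieces are necessary and sufficient when the overall penalty strength varies by a constant factor. For all SLOPE weights the answer is $d^{\Theta(1/\sqrt\varepsilon)}$, which improves the known bound $d^{O(1/\varepsilon)}$. For $m$-parameter families of comparable penalties the answer is $\big(\Theta(\min\{1,\ln d/m\}/\sqrt\varepsilon)\big)^m$, until it saturates at $m\asymp\ln d/\sqrt\varepsilon$. The upper bounds hold for every data set. The lower bounds hold for standardized data and arbitrary affine pieces, once $d$ exceeds a fixed polynomial in $1/\varepsilon$.

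**KEYWORDS:** solution surface, duality gap, OSCAR, SLOPE, worst-case complexity

## 1 INTRODUCTION

Strongly correlated features are common in genomics and imaging, and a regression model is easier to interpret when it treats them as a group. OSCAR [4] finds such groups by giving their coefficients a common magnitude. SLOPE [3] does so with an arbitrary non-increasing sequence of weights. The groups depend on both the strength and the shape of the penalty, so model selection needs solutions over a multi-dimensional set of parameters.

Path algorithms treat one dimension. Takahashi and Nomura [22], Nomura [20], and Dupuis and Tardivel [9] compute exact paths for OSCAR and SLOPE. Exact paths can be exponentially long, but $O(1/\sqrt\varepsilon)$ approximate solutions suffice on a fixed interval [11, 14, 18]. Gu, Liu and Huang [12] proposed OscarGKPath, which moves along a ray while holding the groups fixed. Their main theorem asserts that the duality gap is at most $\varepsilon$ on the whole output. Bao, Gu and Huang [1] study approximate paths for general ordered weights.

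Two lines of work address several parameters. Blechschmidt, Giesen and Laue [2] obtain bounds of order $\varepsilon^{-m/2}$ for piecewise constant approximation in general $m$-parameter problems; see [10, 19] for later algorithms. For SLOPE, where $m=d$, such bounds are exponential in $d$. Chakrabarty and Swamy [7] instead discretize the ordered norms themselves, and $d^{O(1/\varepsilon)}$ solutions then serve all of them. Gupta, Moondra and Singh [13] record this as the best general upper bound. They prove a lower bound $d^{\Omega(1/\log\log d)}$ for general feasible sets, valid even for coarse approximation.

This paper proves the following results. An *octave* is a range in which the overall penalty strength varies by a factor of two.

1. **The OSCAR plane.** An explicit algorithm produces $O(1/\varepsilon)$ affine pieces per octave, with an absolute constant. The duality gap used in [12] is at most $\varepsilon$ times the optimal value at every pair $(\lambda_1,\lambda_2)$ (Theorem 4.2). In the worst case $\Omega(1/\varepsilon)$ affine pieces are necessary (Theorem 5.3).
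2. **All ordered weights.** The same certificate holds for all SLOPE weights with $d^{O(1/\sqrt\varepsilon)}$ constant pieces per octave (Theorem 4.4). In the worst case $d^{\Omega(1/\sqrt\varepsilon)}$ affine pieces are necessary (Theorem 5.4).
3. **Every number of parameters.** For $m$-parameter families of comparable penalties, we determine the worst-case number of pieces up to a factor $2^{O(m)}$ (Theorems 4.6 and 5.4).

The exponent in the first upper bound agrees with [2]. What is new there is the certificate with a data-independent constant, and the lower bound for OSCAR itself against affine pieces. We do not use the theorem of [12]; Section 2.3 shows that it fails as stated.

**Notations.** $|\beta|^\downarrow$ lists the absolute values of the entries of $\beta$ in non-increasing order, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Unless stated otherwise, $d\ge3$ and $0<\varepsilon\le1/2$.

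## 2 REVIEW OF OSCAR AND ORDERED WEIGHTS

We first recall the model and its duality gap, and then examine the guarantee of [12].

### 2.1 The Model

Let $X\in\mathbb R^{l\times d}$ and $0\ne y\in\mathbb R^l$. The data are *standardized* if $y$ and the columns of $X$ are centered and the columns have unit norm. For $w$ in the cone $\mathcal C=\{w_1\ge\dots\ge w_d\ge0,\ w_1>0\}$, put
$$\Omega_w(\beta)=\langle w,|\beta|^\downarrow\rangle,\qquad F_w(\beta)=\tfrac12\|y-X\beta\|^2+\Omega_w(\beta),\qquad V(w)=\min_\beta F_w(\beta).$$
The function $\Omega_w$ is a norm, and $V$ is positive and concave. OSCAR is the case $w_i=\lambda_1+(d-i)\lambda_2$, in which
$$\Omega_w(\beta)=\lambda_1\|\beta\|_1+\lambda_2\sum_{j<k}\max\{|\beta_j|,|\beta_k|\}.$$

Write $W(k)=w_1+\dots+w_k$, and measure distances between weights by
$$\rho(w,w')=\max_k|\ln W(k)-\ln W'(k)|.$$
Summation by parts gives $\langle w,g\rangle=\sum_kW(k)(g_k-g_{k+1})$, where $g_{d+1}=0$. Hence
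$$\rho(w,w')\le h\quad\Longrightarrow\quad \Omega_w\le e^h\Omega_{w'}\ \text{ and }\ V(w)\le e^hV(w').\tag{1}$$

### 2.2 The Duality Gap

The dual norm of $\Omega_w$ is (see, e.g., [13])
$$\Omega_w^*(g)=\max_k\frac{|g|^\downarrow_1+\dots+|g|^\downarrow_k}{W(k)}.\tag{2}$$
The dual problem maximizes $D(r)=\langle r,y\rangle-\frac12\|r\|^2$ subject to $\Omega_w^*(X^Tr)\le1$. The residual of a primal optimum is dual feasible and has dual value $V(w)$. As in [12], an arbitrary $\beta$ is certified by its rescaled residual:
$$G_w(\beta)=F_w(\beta)-D(\kappa r),\qquad r=y-X\beta,\qquad \kappa=1/\max\{1,\Omega_w^*(X^Tr)\}.$$
Weak duality gives $F_w(\beta)-V(w)\le G_w(\beta)$.

### 2.3 Endpoint Checks Do Not Suffice

OscarGKPath accepts a linear step when the gap is at most $\varepsilon$ at its endpoints. Theorem 4.2 of [12] concludes that the same bound holds in between.

Take $d=2$, columns $(1,0)^T$ and $(0.6,0.8)^T$, response $y=(4,-0.25)^T$, and $\lambda_1=\lambda_2=\eta$. An isometry into $\mathbf 1^\perp\subset\mathbb R^3$ standardizes these data. At $\eta=1$ the optimum is $(2,0)$. The algorithm follows $\beta(\eta)=(4-2\eta,0)$ until its next event, at $\eta=2$. There $\kappa=30/31$, and the gap is $\|y\|^2/1922<0.0084$. The step is therefore accepted at absolute accuracy $0.01$. However, at $\eta=1.75$,
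$$F_w(0.5,0)-F_w(0.35,0.25)=7.90625-7.88875=0.0175>0.01.$$
We thus need a new argument for the points between computed solutions.

## 3 OUR NEW SOLUTION SURFACE ALGORITHM

The algorithm computes exact solutions at data-dependent parameter values and interpolates between them. We describe these two steps for general weights, and then assemble them for OSCAR.

### 3.1 Compute the Anchor Solutions

Let $\Lambda\subset\mathbb R^m$ be compact and convex, let $U$ be a linear map with $U\Lambda\subset\mathcal C$, and let $v>0$. An *anchor* for $z\in\mathbb R^m$ is a saddle point $(\beta^z,u^z)$ of
$$\min_\beta\max_{u\in\Lambda}\ F_{Uu}(\beta)-\frac v2\|u-z\|^2.\tag{3}$$
The function is continuous and convex–concave, and the minimizers of all $F_{Uu}$ with $u\in\Lambda$ lie in one ball. So anchors exist by the minimax theorem. The vector $\beta^z$ is an exact solution for $w^z=Uu^z$, and
$$u^z=\operatorname{Proj}_\Lambda\big(z+U^T|\beta^z|^\downarrow/v\big).\tag{4}$$
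Indexing solutions by $z$ is Minty's parametrization of a monotone operator [16]. Placing a net on $z$ follows the polytope approximations of Dudley [8] and Bronshtein and Ivanov [6].

**Lemma 3.1.** *For all $u\in\Lambda$ and $q\in\mathbb R^m$,*
$$\langle Uu-w^z,|\beta^z|^\downarrow\rangle-v\langle u-u^z,q\rangle\le\frac v4\|u-q-z\|^2.$$

*Proof.* By (4), $\langle u-u^z,U^T|\beta^z|^\downarrow\rangle\le v\langle u-u^z,u^z-z\rangle$. The left side of the claim is therefore at most $v\langle u-u^z,u-q-z\rangle-v\|u-u^z\|^2$. Complete the square. □

### 3.2 Bound the Gap of an Interpolated Solution

**Lemma 3.2.** *Let $\beta^i$ be optimal for $w^i$, let $t$ be a probability vector, and put $\hat\beta=\sum_it_i\beta^i$ and $\hat w=\sum_it_iw^i$. For $w\in\mathcal C$, let $\xi=\max\{0,\max_k\hat W(k)/W(k)-1\}$. Then*
$$G_w(\hat\beta)\le\sum_it_i\langle w-w^i,|\beta^i|^\downarrow\rangle+\xi\sum_it_iV(w^i).$$

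*Proof.* Convexity gives $F_w(\hat\beta)\le\sum_it_i\big[V(w^i)+\langle w-w^i,|\beta^i|^\downarrow\rangle\big]$. The residual of $\hat\beta$ is $r=\sum_it_ir^i$, where $r^i=y-X\beta^i$. The $k$-th numerator in (2) is convex and is at most $W^i(k)$ at $X^Tr^i$. Thus $\Omega_w^*(X^Tr)\le1+\xi$ and $\kappa\ge1-\xi$. Since $D$ is concave and $D(0)=0$,
$$D(\kappa r)\ge\kappa D(r)\ge\kappa\sum_it_iV(w^i)\ge(1-\xi)\sum_it_iV(w^i).$$
Subtracting proves the claim. □

### 3.3 Assemble the OSCAR Surface

Given $\eta_0>0$ and an integer $L\ge1$, we cover
$$\mathcal R=\{(\lambda_1,\lambda_2)\ge0:\ \eta_0\le\max\{\lambda_1,(d-1)\lambda_2\}\le2^L\eta_0\}.$$

**Algorithm 1: OscarSurface**

**Input:** $X,y,\eta_0,L,\varepsilon$.
**Output:** triangles covering $\mathcal R$, each with an affine solution map.

Set $n=\lceil3/\sqrt{8\varepsilon}\,\rceil$. For each $\eta\in\{\eta_0,2\eta_0,\dots,2^{L-1}\eta_0\}$ and each $a\in\{(1,0),(0,1),(1,1)\}$:

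1. Let $\Lambda=a+[0,1]^2$, and let $Uu$ be the OSCAR weight for $(\lambda_1,\lambda_2)=\eta\,(u_1,u_2/(d-1))$. Compute $v=V(Ua)$.
2. Divide $a+[-2,1]^2$ into $n^2$ equal squares, and cut each along a diagonal.
3. Compute an anchor for each grid vertex $z$.
4. For each grid triangle, form the triangle whose vertices are its three points $u^z$. If it is non-degenerate, output it with the affine map $u^z\mapsto\beta^z$.

Since $\Lambda$ is a box, the maximum in (3) is the squared loss plus non-decreasing convex piecewise quadratic functions of the two OSCAR penalty terms. Each anchor is therefore obtained from one convex quadratic program, followed by (4). We assume throughout that such programs are solved exactly.

## 4 ε-APPROXIMATION ANALYSIS

We analyze Algorithm 1 first, then the full cone of weights, and finally general families. The following definition extends piecewise linear paths to several parameters.

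**Definition 4.1.** An *$\varepsilon$-surface* on $\mathcal W\subset\mathcal C$ is a finite cover of $\mathcal W$ by convex subsets, called *cells*. Each cell carries an affine map $w\mapsto\beta(w)$ with $F_w(\beta(w))\le(1+\varepsilon)V(w)$ on the cell. The surface is *certified* if $G_w(\beta(w))\le\varepsilon V(w)$ on every cell.

Cells may overlap. Since $V\le\frac12\|y\|^2$, a certified surface also has absolute gap at most $\frac\varepsilon2\|y\|^2$.

### 4.1 The OSCAR Plane

**Theorem 4.2.** *For all data, Algorithm 1 returns a certified $\varepsilon$-surface on $\mathcal R$. It has at most $6Ln^2=O(L/\varepsilon)$ cells and is computed from $3L((n+1)^2+1)=O(L/\varepsilon)$ convex quadratic programs.*

*Proof.* The $3L$ boxes cover $\mathcal R$, so fix one of them. Let $J(\beta)=\frac1{d-1}\sum_{j<k}\max\{|\beta_j|,|\beta_k|\}$. Then
$$\tfrac12\|\beta\|_1\le J(\beta)\le\|\beta\|_1,\qquad U^T|\beta|^\downarrow=\eta\,(\|\beta\|_1,J(\beta)).$$

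For $u\in\Lambda$, put $\zeta=2u_1+u_2\ge1$. We have
$$\tfrac12\zeta\eta\|\beta\|_1\le\Omega_{Uu}(\beta)\le\zeta\eta J(\beta)\le\zeta\,\Omega_{Ua}(\beta).$$
Hence $V(Uu)\le\zeta v$, and every optimum for $Uu$ satisfies $\eta\|\beta\|_1\le2v$. Consequently $U^T|\beta^z|^\downarrow/v\in[0,2]^2$ for every anchor.

By (4), $u^z_k=a_k$ when $z_k=a_k-2$, and $u^z_k=a_k+1$ when $z_k=a_k+1$. The continuous piecewise affine extension of $z\mapsto u^z$ has the same boundary values. By the Poincaré–Miranda theorem it maps onto $\Lambda$. The non-degenerate image triangles form a closed set that misses at most a null subset of $\Lambda$, so they cover $\Lambda$.

Now let $u=\sum_{i=1}^3t_iu^{z_i}$ lie in an output triangle, and put $w=Uu$. Then $\xi=0$ in Lemma 3.2. Let $\bar z$ be the center of the corresponding grid square. Apply Lemma 3.1 with $q=u-\bar z$ and average with weights $t_i$. The terms $\langle u-u^{z_i},q\rangle$ cancel, leaving
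$$G_w\Big(\sum_it_i\beta^{z_i}\Big)\le\frac v4\sum_it_i\|\bar z-z_i\|^2=\frac{9v}{8n^2}\le\varepsilon v.$$
Finally, $v\le V(w)$ because $u\ge a$. □

### 4.2 All Ordered Weights

The improvement over [7] comes from the concavity of the partial sums $W$. We use Bronshtein's theorem [5]: for $0<\delta\le1$, the concave 1-Lipschitz functions $[1,2]\to[1,2]$ can be partitioned into at most $\exp(C/\sqrt\delta)$ classes of diameter at most $\delta$ in the uniform norm.

**Lemma 4.3.** *For $\eta>0$ and $0<h\le1$, the set $\{w\in\mathcal C:\eta\le w_1\le2\eta\}$ is a union of at most $d^{C/\sqrt h}$ compact convex sets of $\rho$-diameter at most $h$.*

*Proof.* Extend $W$ by linear interpolation, with $W(0)=0$ and $W$ constant beyond $d$. The extension is concave and non-decreasing. For $0\le j<\lceil\log_2d\rceil$, the function $f_j(x)=W(2^jx)/W(2^j)$ is therefore concave and 1-Lipschitz, and maps $[1,2]$ into $[1,2]$.

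Label $w$ by the Bronshtein classes of all $f_j$ at $\delta=h/2$, and by the integers $\lfloor(2/h)\ln(W(2^j)/\eta)\rfloor$. The ratios $W(1)/\eta$ and $W(2^{j+1})/W(2^j)$ lie in $[1,2]$. So each integer has at most $2/h+2$ possible values given the preceding ones. The number of labels is at most
$$\big((2/h+2)\,e^{C/\sqrt h}\big)^{\lceil\log_2d\rceil}=d^{O(1/\sqrt h)}.$$
Since $\ln W(2^jx)=\ln W(2^j)+\ln f_j(x)$, weights with the same label are at distance at most $h$. Taking the closed convex hull of a label class preserves the infimum and supremum of each $W(k)$, and hence the diameter. □

**Theorem 4.4.** *For all data, the set $\{w\in\mathcal C:\eta_0\le w_1\le2^L\eta_0\}$ has a certified $\varepsilon$-surface with at most $L\,d^{C/\sqrt\varepsilon}$ cells. The cells do not depend on the data. Each carries a single exact solution, so the feature groups are constant on it.*

*Proof.* Apply Lemma 4.3 to each octave with $h=\varepsilon/4$. In each set choose a weight $w'$ and an optimum $\beta'$ for it. For any $w$ in that set, Lemma 3.2 with one term and (1) give
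$$G_w(\beta')\le2(e^h-1)V(w')\le2(e^h-1)e^hV(w)\le\varepsilon V(w).\qquad\square$$

Lemma 4.3 concerns only the norms. It therefore also improves the bound $d^{O(1/\varepsilon)}$ of [7, 13] to $d^{O(1/\sqrt\varepsilon)}$ for minimizing ordered norms over an arbitrary feasible set.

### 4.3 Families with m Parameters

A *window* is a compact convex subset of $\mathcal C$ with $\rho$-diameter at most 2. Its *dimension* is that of its linear span. For example, the OSCAR weights with $\eta\le w_1\le2\eta$ form a window of dimension 2.

A list of exact solutions *serves* a set $\mathcal W$ if both of the following hold for each $w\in\mathcal W$:

- (a) some member $\beta$ of the list has $F_w(\beta)\le(1+\varepsilon)V(w)$;
- (b) some convex combination $\hat\beta$ of the list has $G_w(\hat\beta)\le\varepsilon V(w)$.

For fixed $\beta$, the inequality in (a) defines a convex set of weights. So a list of length $N$ serving a window gives an $\varepsilon$-surface with at most $N$ constant cells.

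We use Milman's theorem ([15]; [21, Chapter 7]): every symmetric convex body in $\mathbb R^m$ has an invertible linear image $A$ such that $A$ and its polar $A^\circ$ can each be covered by $C^m$ Euclidean unit balls. Naszódi, Nazarov and Ryabogin [17] use a related balance between a body and its polar to obtain a factor $C^m$ in polytope approximation.

**Lemma 4.5.** *A window $\mathcal W$ of dimension $m$ and diameter at most $h\in[\varepsilon,2]$ is served by at most $(C\sqrt{h/\varepsilon})^m$ anchors.*

*Proof.* Fix $w^0\in\mathcal W$ and put $v=\max_{\mathcal W}V$. On the span of $\mathcal W$, define the norm
$$\|f\|_0=\max_k|f_1+\dots+f_k|/W^0(k).$$
Choose an isomorphism $U_0$ from $\mathbb R^m$ onto this span such that $A=\{u:\|U_0u\|_0\le1\}$ is as in Milman's theorem. Set $U=\sqrt h\,U_0$, $\Lambda=U^{-1}\mathcal W$ and $u^0=U^{-1}w^0$. Since $\|w-w^0\|_0\le e^h-1\le4h$ on $\mathcal W$, we have $\Lambda\subset u^0+4\sqrt h\,A$.

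For $w\in\mathcal W$, consider the compact convex set
$$B_w=\{g:\ g_1\ge\dots\ge g_d\ge0,\ \langle w,g\rangle\le v\}.$$
For $g\in B_w$, summation by parts gives $|\langle f,g\rangle|\le\|f\|_0\langle w^0,g\rangle\le8v\|f\|_0$. Thus $U^Tg/v\in8\sqrt h\,A^\circ$. It follows that
$$Z=\{u-U^Tg/v:\ u\in\Lambda,\ g\in B_{Uu}\}$$
is covered by $C^{2m}$ balls of radius $12\sqrt h$. Hence it is covered by $(C\sqrt{h/\varepsilon})^m$ balls of radius $\sqrt{\varepsilon/2}$. Take an anchor at each center, and denote the solutions and weights by $\beta^i$ and $w^i$.

Fix $w\in\mathcal W$. Lemma 3.1 with $q=U^Tg/v$, together with (1), shows that
$$\min_i\langle w-w^i,|\beta^i|^\downarrow-g\rangle\le\varepsilon v/8\le\varepsilon V(w)\qquad\text{for every }g\in B_w.\tag{5}$$

For (a), let $\beta^*$ be optimal for $w$ and take $g=|\beta^*|^\downarrow\in B_w$. Since $F_{w^i}(\beta^i)\le F_{w^i}(\beta^*)$, the $i$-th inner product in (5) is at least $F_w(\beta^i)-V(w)$.

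For (b), apply the minimax theorem to (5). It gives one probability vector $t$ such that, with $\hat w=\sum_it_iw^i$,
$$\sum_it_i\langle w-w^i,|\beta^i|^\downarrow\rangle+\langle\hat w-w,g\rangle\le\varepsilon V(w)\qquad\text{for every }g\in B_w.$$
The set $B_w$ contains $0$. For each $k$ it also contains the vector whose first $k$ entries are $v/W(k)$ and whose other entries vanish. For one of these choices, $\langle\hat w-w,g\rangle=v\xi$. Since $V(w^i)\le v$, Lemma 3.2 proves (b). □

The vector $t$ in (b) can be found by a linear program. From now on, write
$$K=\frac{\ln d}{\sqrt\varepsilon},\qquad\gamma_m=\min\Big\{1,\frac{\ln d}m\Big\}.$$

**Theorem 4.6.** *For all data, a window of dimension at most $m$ is served by at most $(C\gamma_m/\sqrt\varepsilon)^m$ exact solutions if $m\le K$, and by at most $e^{CK}$ exact solutions for every $m$.*

*Proof.* On a window, $w_1$ varies over at most three octaves, so the second bound follows from Theorem 4.4. For $m\le\ln d$, apply Lemma 4.5 with $h=2$. For $\ln d<m\le K$, put $h=\gamma_m^2\in[\varepsilon,1]$. Lemma 4.3 divides the window into at most $3d^{C/\sqrt h}=3e^{Cm}$ windows of diameter at most $h$. Apply Lemma 4.5 to each. □

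## 5 WORST-CASE INSTANCES

We now show that these bounds are optimal, even for surfaces that are not certified. We first give a general construction and then choose its parameters.

### 5.1 Design of the Instances

The construction forces a near-optimal solution to concentrate on features that encode the current parameters. The average of two solutions for distant parameters cannot be concentrated in this way.

**Lemma 5.1.** *Let $\mathcal W\subset\mathcal C$ be convex, and let $\tau=(\tau_0,\dots,\tau_{m-1})$ map $\mathcal W$ onto $[0,1]^m$. Let $s_0,\dots,s_Q$ be real numbers, and let $\beta\mapsto(\alpha_{ji}(\beta))$ be affine with $\sum_i\alpha_{ji}=1$ for each $j$. Put*
$$E_j(w,\beta)=\sum_i(s_i-\tau_j(w))^2\,|\alpha_{ji}(\beta)|.$$
*Suppose that $\sum_jE_j(w,\beta)\le m\delta^2$ whenever $F_w(\beta)\le(1+\varepsilon)V(w)$. Then every $\varepsilon$-surface on $\mathcal W$ has at least $(34\delta)^{-m}$ cells.*

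*Proof.* Take $w,w'$ in one cell and let $w''$ be their midpoint. Mark the associated quantities with the same primes. Affinity gives $\alpha=2\alpha''-\alpha'$.

Fix $j$ with $\Delta=|\tau_j-\tau_j'|>0$. By symmetry, assume $|\tau_j-\tau_j''|\ge\Delta/2$. Let $I=\{i:|s_i-\tau_j|\le\Delta/4\}$. For $i\in I$, the point $s_i$ is at distance at least $\Delta/4$ from both $\tau_j'$ and $\tau_j''$. Therefore
$$1=\sum_{i\notin I}\alpha_{ji}+\sum_{i\in I}(2\alpha''_{ji}-\alpha'_{ji})\le\frac{16}{\Delta^2}(E_j+2E_j''+E_j').$$
Multiplying by $\Delta^2$ and summing over $j$ gives $\|\tau-\tau'\|^2\le64m\delta^2$. So the image of a cell lies in a ball of radius $8\delta\sqrt m$, whose volume is at most $(8\sqrt{2\pi e}\,\delta)^m\le(34\delta)^m$. These balls cover the unit cube. □

**Lemma 5.2.** *Let $m\ge2$, $Q=\lceil\varepsilon^{-1/2}\rceil$ and $P=2m(Q+1)<d$. Suppose that affine maps $\omega:[0,1]^{m-1}\to\mathcal C$ and $\varphi:\mathbb R^{m-1}\to\mathbb R^d$ satisfy the following conditions.*

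- *(H1) $\omega_1\equiv1$ and $\omega_P\ge1-\varepsilon$.*
- *(H2) $\varphi_1\equiv\dots\equiv\varphi_P\equiv0$, and $\varepsilon/P\ge\varphi_{P+1}\ge\dots\ge\varphi_d\ge0$ on $[0,1]^{m-1}$. Every non-zero coordinate function of $\varphi$ occurs at least twice.*
- *(H3) $\langle\omega(\tau),\varphi(x)\rangle=M(\tau)+\sum_{j=1}^{m-1}(\ell_j-2\mu_j\tau_j)x_j$, where $\ell_j\ge2\mu_j\ge2\mu>0$ and $0\le M(\tau)\le2-\sum_j\ell_j$.*

*Let $\mathcal W=\{p\,\omega(\tau):1\le p\le2,\ \tau\in[0,1]^{m-1}\}$. Then there are standardized data and $\sigma>0$ such that every $\varepsilon$-surface on $\sigma\mathcal W$ has at least $(c\,m\mu/\varepsilon)^{m/2}$ cells.*

*Proof.* The set $\mathcal W$ is convex. A weight $w\in\mathcal W$ determines $p=w_1$ and, by (H3), the numbers $\tau_1,\dots,\tau_{m-1}$. Put $\tau_0=(4-2p)/(1+p)$. Then $(\tau_0,\dots,\tau_{m-1})$ ranges over $[0,1]^m$, and
$$2(4-\tau_0)=p(4+2\tau_0).\tag{6}$$

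*Step 1: the data.* For $0\le i\le Q$, let $s_i=i/Q$. Put $\mu_0=1$ and
$$b_{0i}=1+s_i^2+4s_i,\qquad b_{ji}=\mu_j(1+s_i^2)+\ell_j(1-s_i)\quad(j\ge1).$$
For a real $m\times(Q+1)$ array $\alpha$ with row sums one, put $x_j=\sum_is_i\alpha_{ji}$. Define $\beta(\alpha)$ as follows. Its first $P$ entries are the numbers $b_{ji}\alpha_{ji}/2$, each listed twice. Its other entries are those of $\varphi(x)=\varphi(x_1,\dots,x_{m-1})$.

This map is affine and injective. Let $\Pi$ be the orthogonal projection onto its image $\mathcal S$. Define the affine map $\alpha(\beta)$ by $\beta(\alpha(\beta))=\Pi\beta$, so that $x_0$ becomes an affine function of $\beta$. Choose $X,y$ with
$$\tfrac12\|y-X\beta\|^2=(4-x_0)^2+\frac d\varepsilon\|\beta-\Pi\beta\|^2+R(\beta).\tag{7}$$
Here $R$ is a sum of squares of linear forms vanishing on $\mathcal S$, to be fixed in Step 5. Since $\Omega_w$ is $2\sqrt d$-Lipschitz on $\mathbb R^d$ for $w\in\mathcal W$, completing the square gives
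$$F_w(\Pi\beta)\le F_w(\beta)+\varepsilon.\tag{8}$$

*Step 2: a lower bound on $\mathcal S$.* Fix $w=p\,\omega(\tau)$. Put
$$S=\sum_{j,i}b_{ji}|\alpha_{ji}|,\qquad H(\alpha)=(4-x_0)^2+pS+p\langle\omega(\tau),\varphi(x)\rangle.$$
The rearrangement inequality gives $\Omega_w(\beta)\ge\sum_iw_i|\beta_i|$. With (H1), this yields
$$F_w(\beta(\alpha))\ge H(\alpha)-\varepsilon pS\qquad\text{and}\qquad F_w(\beta(\alpha))\ge pS/2.\tag{9}$$

We have $1+s_i^2=(s_i-\tau_j)^2+(1+2s_i\tau_j-\tau_j^2)$, and the last bracket is non-negative. Hence
$$\sum_i(1+s_i^2)|\alpha_{ji}|-2\tau_jx_j\ge1-\tau_j^2+E_j.$$
Also $\sum_is_i|\alpha_{0i}|\ge x_0$ and $\sum_i(1-s_i)|\alpha_{ji}|\ge1-x_j$. By (6),
$$(4-x_0)^2=(4-\tau_0)^2-p(4+2\tau_0)(x_0-\tau_0)+(x_0-\tau_0)^2.$$
Combining these relations with (H3) gives
$$H(\alpha)\ge H_*+p\sum_{j\ge0}\mu_jE_j+(x_0-\tau_0)^2,\tag{10}$$
with equality when $\alpha\ge0$. Here
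$$H_*=(4-\tau_0)^2+p\Big[(4+2\tau_0)\tau_0+M(\tau)+\sum_{j\ge1}\ell_j+\sum_{j\ge0}\mu_j(1-\tau_j^2)\Big].$$

*Step 3: an upper bound on $V$.* Let row $j$ of $\alpha^*$ be the unit mass at a grid point nearest to $\tau_j$. Then $E_j=(x_j-\tau_j)^2\le\varepsilon/4$. Since $\sum_{j\ge0}\mu_j\le2$, equality in (10) gives $H(\alpha^*)\le H_*+2\varepsilon$. Moreover $S\le6+\sum_{j\ge1}(2\mu_j+\ell_j)\le10$, so $H(\alpha^*)\le16+20+4=40$.

By (H2),
$$\Omega_{\omega}(\varphi)=\sum_{i\le d-P}\omega_i\varphi_{P+i}\le P\varphi_{P+1}+\sum_{i>P}\omega_i\varphi_i\le\varepsilon+\langle\omega,\varphi\rangle.$$
The triangle inequality then gives $F_w(\beta(\alpha^*))\le H(\alpha^*)+2\varepsilon$. Thus
$$V(w)\le\min\{41,\ H_*+4\varepsilon\}.\tag{11}$$

*Step 4: concentration.* Suppose that $F_w(\beta)\le(1+\varepsilon)V(w)$, and let $\alpha=\alpha(\beta)$. By (8) and (11), $F_w(\beta(\alpha))\le V(w)+42\varepsilon\le62$. So (9) gives $pS\le124$, and then
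$$H(\alpha)\le V(w)+166\varepsilon\le H_*+170\varepsilon.$$
By (10), $\sum_jE_j\le170\varepsilon/\mu$. Lemma 5.1 with $\delta^2=170\varepsilon/(m\mu)$ gives the claimed number of cells.

*Step 5: standardization.* Partition the features into classes: the duplicated pairs among the first $P$, and the remaining features grouped by their function $\varphi_i$. Permutations within a class fix $\mathcal S$ pointwise, so they preserve the first two terms of (7). The Hessian diagonal of these terms is therefore constant on each class.

For the class of indices $i>P$ with $\varphi_i\equiv0$, include a non-negative multiple of $\sum\beta_i^2$ in $R$. Every other class has at least two members; for it, include a non-negative multiple of $\sum_{i<i'}(\beta_i-\beta_{i'})^2$. Choose the multiples so that all diagonal entries equal one number $\nu^2>0$. Then every column of $X$ has norm $\nu$.

Replacing $(X,y,w)$ by $(X/\nu,y/\nu,w/\nu^2)$ preserves relative errors, so take $\sigma=\nu^{-2}$. Finally, an isometry from $\mathbb R^l$ into $\mathbf 1^\perp\subset\mathbb R^{l+1}$ centers the data. □

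### 5.2 Lower Bounds and Discussion

**Theorem 5.3.** *For $d\ge12\varepsilon^{-3/2}$, there are standardized data and a region $\mathcal R$ with $L=2$ on which every $\varepsilon$-surface for OSCAR has at least $c/\varepsilon$ cells.*

*Proof.* Take $m=2$ in Lemma 5.2, so that $P\le12/\sqrt\varepsilon\le\varepsilon d$. Let
$$\omega_i(\tau)=1-\tau\,\frac{i-1}{d-1},\qquad\varphi_i(x)=\frac xd\quad(i>P).$$
Conditions (H1) and (H2) hold. So does (H3), with $M=0$, $\ell_1=1-P/d$ and
$$2\mu_1=\frac12-\frac{P(P-1)}{2d(d-1)}\in\Big[\frac38,\frac12\Big].$$
The set $\sigma\mathcal W$ consists of the OSCAR weights with $\sigma\le\lambda_1+(d-1)\lambda_2\le2\sigma$. It lies in $\mathcal R$ for $\eta_0=\sigma/2$ and $L=2$. Intersect the cells with $\sigma\mathcal W$ and apply Lemma 5.2. □

**Theorem 5.4.** *There are absolute constants $\varepsilon_0,C_0,c>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and $d\ge C_0\varepsilon^{-5}$.*

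1. *For each $2\le m\le K$, there are standardized data and a window of dimension at most $m$ on which every $\varepsilon$-surface has at least $(c\gamma_m/\sqrt\varepsilon)^m$ cells.*
2. *There are standardized data and a window of dimension at most $K$, contained in one octave of $w_1$, on which every $\varepsilon$-surface has at least $e^{cK}=d^{c/\sqrt\varepsilon}$ cells.*

*Proof.* Put $\theta=e^{-\gamma_m/4}$ and $k=\lceil P/((m-1)\varepsilon)\rceil$, with $P$ as in Lemma 5.2. Give the first $P$ features weight one. After them, place consecutive blocks $j=1,\dots,m-1$ of sizes $k_j=\lceil k\theta^{-2(j-1)}\rceil$. On block $j$, set
$$\omega_i(\tau)=\theta^{j-1}\big(1-(1-\theta)\tau_j\big),\qquad\varphi_i(x)=\frac{\theta^{j-1}\big(\theta+(1-\theta)x_j\big)}{k(m-1)}.$$
Set $\omega_i=\varphi_i=0$ after the last block.

We check that the blocks fit. We have $\theta^{-2m}\le\sqrt d$, $k(m-1)\le2P/\varepsilon$, and $P\le6m/\sqrt\varepsilon\le6\ln d/\varepsilon$. So at most $30\varepsilon^{-2}\sqrt d\ln d$ features are used, which is at most $d$ when $C_0$ is large.

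On block $j$ and for arguments in the unit cube, both $\omega_i$ and $k(m-1)\varphi_i$ lie in $[\theta^j,\theta^{j-1}]$. Hence $\omega$ takes values in $\mathcal C$, and (H1) and (H2) hold. The diameter of $\mathcal W$ is at most $\ln(2/\theta)<2$, and its dimension is at most $m$.

Let $\chi_j=k_j\theta^{2(j-1)}/(k(m-1))$, which lies in $[\frac1{m-1},\frac2{m-1}]$. Expanding the inner product gives (H3) with
$$M(\tau)=\sum_j\chi_j\theta\big(1-(1-\theta)\tau_j\big),\qquad\ell_j=\chi_j(1-\theta),\qquad2\mu_j=\chi_j(1-\theta)^2.$$
Since $1-\theta\ge\gamma_m/8$, we may take $\mu=\gamma_m^2/(128m)$. Lemma 5.2 proves part 1 with some constant $c_1\le1$.

For part 2, take $m=\lfloor c_1K/e\rfloor$. When $\varepsilon_0$ is small, $m\ge2$ and
$$c_1\gamma_m/\sqrt\varepsilon=\min\{c_1/\sqrt\varepsilon,\ c_1K/m\}\ge e.$$
Part 1 then gives at least $e^m\ge e^{cK}$ cells. □

Theorems 4.6 and 5.4 together give the full picture.

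**Corollary 5.5.** *Let $N(m,d,\varepsilon)$ be the worst-case size of a smallest $\varepsilon$-surface, over standardized data and windows of dimension at most $m$. For $\varepsilon\le\varepsilon_0$ and $d\ge C_0\varepsilon^{-5}$,*
$$N(m,d,\varepsilon)=\begin{cases}\big(\Theta(1/\sqrt\varepsilon)\big)^m,&2\le m\le\ln d,\\[2pt]\big(\Theta(\ln d/(m\sqrt\varepsilon))\big)^m,&\ln d\le m\le\ln d/\sqrt\varepsilon,\\[2pt]d^{\Theta(1/\sqrt\varepsilon)},&m\ge\ln d/\sqrt\varepsilon,\end{cases}$$
*where all implied constants are absolute.*

These results count cells and exact convex solves. We do not bound the time needed to find the coordinates in Lemma 4.5, and we do not claim that the factor $L$ is optimal. The lower bounds place no restriction on the conditioning of $X$, so well-conditioned designs may admit smaller surfaces.

## 6 CONCLUSION

We replaced the single-ray guarantee of OscarGKPath by a certificate, for the same duality gap, that holds in all directions of the parameter space. Over a bounded range of penalty strengths, the worst-case number of pieces is $\Theta(1/\varepsilon)$ for OSCAR and $d^{\Theta(1/\sqrt\varepsilon)}$ for all ordered weights. Beyond about $\ln d/\sqrt\varepsilon$ parameters, further freedom in the weights changes only the constant in the exponent. Natural next questions are the effect of inexact anchor solutions and the optimal size under a bound on the condition number.
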